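# Rewiring Copies of a Mean-Field Spin Glass: Free Energy and Ground States of Structured $M$-Layer Lifts of Even $p$-Spin Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structured $M$-layer lift copies a factor graph $M$ times and reconnects the copies by random permutations drawn from a mixing kernel. It has been proposed for finding ground states of the original graph. A lift can undo frustration, however, so its own ground states may be deeper than the ones sought and unrelated to them. We determine whether this happens for mean-field Ising spin glasses with finitely many even interaction orders, including the Sherrington–Kirkpatrick model, in the limit of many spins at fixed $M$. For every $M$, every kernel and every temperature, the symmetric lift has the same free energy per spin as the base. The same holds for the ground-state energy. In zero field, the symmetric lift nevertheless has near-ground states whose layers reach, on average and asymptotically, at most a fraction $\kappa$ of the base ground-state energy, with $\kappa=1/M$ for uniform mixing. The Hamiltonian of the asymmetric lift, in which each interaction is wired independently at least twice, has no such states. For any strictly positive kernel, all its near-ground states are nearly synchronized, and each of their layers is a near-ground state of the base. The main step of the proof compares the lift with $M$ uncoupled replicas of a spin glass whose species are indexed by permutations.

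## I. Introduction

Frustrated loops are the source of ruggedness in spin glasses, and passing to a cover of the interaction graph changes those loops while leaving every neighborhood intact. The $M$-layer construction does this with uniformly random permutations. Its averaged partition function recovers the Bethe approximation as $M\to\infty$ [1], and the corrections in $1/M$ give a loop expansion [2].

Leleu, Reifenstein, Yamamura and Ganguli [3] turned the construction into an optimization method, later adapted to learning [4]. They bias the permutations by a kernel $Q$, run a local algorithm on the lifted graph, and read candidate solutions off the layers. When all layers agree, the lifted energy is $M$ times the base energy, and they give a linear criterion for belief propagation to approach this synchronized subspace. This leaves a basic question open: *is a ground state of the lift a ground state of the base?*

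In general even the energies differ. A frustrated triangle with couplings $\pm1$ has ground-state energy $-1$. Its connected double cover is an unfrustrated hexagon, with energy $-3$ per layer. In coding theory such spurious optima are called pseudo-codewords [5]. Ruozzi [6] showed that covers never lower the free energy per spin of binary log-supermodular models, such as ferromagnets. That result does not apply to spin glasses.

Here we answer the question for the Sherrington–Kirkpatrick (SK) model and all finite mixtures of even $p$-spin interactions, with $M$ fixed and the number of spins tending to infinity. Neither the symmetric nor the asymmetric lift lowers the ground-state energy per spin, whatever the kernel. The two differ in where that energy is attained. In zero field, a symmetric lift with non-deterministic permutations has near-ground states whose layers are poor solutions of the base problem. An asymmetric lift with a positive kernel has only the intended near-ground states.

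For context, invariance of the free energy is known for spatially coupled constraint satisfaction problems [7], by interpolation in the manner of Guerra and Toninelli [8]. There each position carries its own disorder. In a lift all layers share the same disorder, so the variance of the energy depends on the overlaps between layers. Rewiring lowers both variances and covariances, and the interpolation has no sign.

A lift is also a vector spin glass, so its free energy has a variational formula [9, 10]. Evaluating the formula requires maximizing over inter-layer overlaps and minimizing over matrix-valued paths. Bates and Sohn [11] and Issa [12] reduced such formulas for models invariant under all permutations of the spin components, with the self-overlap constrained or compensated. A structured lift generally lacks this invariance, and its self-overlap is free. We supply a symmetry by enlarging the model to $M!$ species, much as one passes from a cover to its normal closure. The enlarged model is symmetric in its species, and a change of variables turns it into $M$ uncoupled replicas of a scalar spin glass.

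Section II defines the lifts and Section III states the results. Section IV computes the free energy. Section V determines when the near-ground states synchronize. Technical lemmas are proved in the appendices.

## II. Method

### A. Base model

Let $\xi(t)=\sum_p\gamma_pt^p$ be a nonzero finite sum over even $p\ge2$, with $\gamma_p\ge0$. The factors are the subsets $a\subset\{1,\dots,N\}$ of these sizes. The couplings $J_a$ are independent centered Gaussians of variance $v_a=\gamma_p\,p!/N^{p-1}$, where $p=|a|$. For $s\in\{\pm1\}^N$ and $h\in\mathbb R$, set

$$H(s)=-\sum_aJ_a\prod_{i\in a}s_i-h\sum_is_i. \tag{1}$$

The covariance of $H$ is $N\xi(s\cdot s'/N)+O(1)$. The SK model is the case $\xi(t)=t^2/2$. The limits

$$\Phi(\beta)=\lim_{N\to\infty}\frac1N\,\mathbb E\log\sum_se^{-\beta H(s)},\qquad e_0=\lim_{N\to\infty}\frac1N\,\mathbb E\min_sH(s)<0$$

exist [8] and are given by the Parisi formula [13].

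### B. Symmetric and asymmetric lifts

Fix $M\ge2$ and any probability law $\nu$ on the permutation group $S_M$. The choice in [3] is $\nu(\pi)\propto\prod_bQ_{b,\pi(b)}$. Write

$$K_{b\alpha}=\nu\{\pi:\pi(b)=\alpha\},\qquad \kappa=\frac1M\sum_{b,\alpha}K_{b\alpha}^2 .$$

The matrix $K$ is doubly stochastic, and its entries are positive whenever those of $Q$ are. Uniform mixing gives $\kappa=1/M$, and $\kappa<1$ unless $\nu$ is a point mass.

A *wiring* $w=(\pi_{a,i})$ assigns an independent permutation of law $\nu$ to each incidence $i\in a$, independently of $J$. A lifted configuration $x=(x_{i\alpha})\in\{\pm1\}^{N\times M}$ has layers $x_1,\dots,x_M$. The *symmetric lift* is

$$H^w(x)=-\sum_aJ_aT_a^w(x)-h\sum_{i,\alpha}x_{i\alpha},\qquad T_a^w(x)=\sum_{b=1}^M\prod_{i\in a}x_{i,\pi_{a,i}(b)}. \tag{2}$$

The *asymmetric lift* uses a fixed number $r\ge2$ of independent wirings with the same couplings:

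$$\bar H(x)=\frac1r\sum_{j=1}^rH^{w_j}(x). \tag{3}$$

For pairwise interactions, (2) is Eq. (5) of [3] with $\sigma_{ji}=\sigma_{ij}^{-1}$. With $r=2$, (3) is that Hamiltonian with the two directions of each edge wired independently and given weight $1/2$.

Both lifts equal $MH(s)$ when every layer equals $s$. As in [3], the quality of $x$ is measured by the mean base energy of its layers,

$$e(x)=\frac1{MN}\sum_\alpha H(x_\alpha)=\frac{H^{\rm id}(x)}{MN},$$

where id is the wiring by identity permutations. We write $\mathrm{dis}(x)$ for the number of sites $i$ at which $x_{i1},\dots,x_{iM}$ are not all equal. The overlap matrix of two lifted configurations is

$$R_{\alpha\alpha'}(x,y)=\frac1N\sum_ix_{i\alpha}y_{i\alpha'}.$$

## III. Results

Throughout, $\xi,h,M,\nu,r$ are fixed as in Section II and $N\to\infty$. Probabilities refer to both the couplings and the wirings.

### A. The lift is exactly as deep as the base

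**Theorem 1.** *For every $M$, $\nu$, $h$ and $\beta>0$, in probability,*

$$\frac1{MN}\log\sum_xe^{-\beta H^w(x)}\to\Phi(\beta),\qquad \frac1{MN}\min_xH^w(x)\to e_0 .$$

In this order of limits the free energy has no $1/M$ correction. For the ring kernel of [3], it depends on neither the width nor the drift.

### B. Spurious ground states of the symmetric lift

**Theorem 2.** *Let $h=0$ and $\varepsilon>0$. With probability tending to one, there is a configuration $x$ such that*

$$\frac{H^w(x)}{MN}\le e_0+\varepsilon,\qquad \max_{\alpha\ne\alpha'}|R_{\alpha\alpha'}(x,x)|\le\varepsilon,\qquad e(x)\ge\kappa e_0-\varepsilon .$$

Solving the symmetric lift to arbitrary fixed accuracy can therefore leave a residual energy of about $(1-\kappa)|e_0|$, or more, on the base.

### C. Synchronization in the asymmetric lift

**Theorem 3.** *For every $\nu$ and $h$, $\min_x\bar H(x)/(MN)\to e_0$ in probability. Suppose also that all entries of $K$ are positive. Then for every $\varepsilon>0$ there is $\eta>0$ such that, with probability tending to one, every $x$ with $\bar H(x)\le MN(e_0+\eta)$ satisfies*

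$$\mathrm{dis}(x)\le\varepsilon N\qquad\text{and}\qquad\max_\alpha H(x_\alpha)\le N(e_0+\varepsilon).$$

The theorem covers the Gaussian ring at every width $\sigma>0$ and every drift, with $\eta$ depending on the kernel and on $M$. There is no threshold in the mixing strength.

Conversely, every near-ground state of the base gives one of the lift by copying. The bottom of the asymmetric landscape is thus a copy of the bottom of the base landscape. For pure even $p\ge4$ in zero field, it inherits the overlap gap proved in [14].

## IV. $M$-layer free energy

### A. Scope and tools

Constants $C,c>0$ do not depend on $N$. We use two standard Gaussian facts and one theorem on vector spin glasses.

*Interpolation.* Let $X,X'$ be centered Gaussian processes on a finite set, let $m$ be deterministic, and put $\Delta=\operatorname{Cov}X-\operatorname{Cov}X'$. Then

$$\mathbb E\log\sum e^{X+m}-\mathbb E\log\sum e^{X'+m}=\frac12\int_0^1\mathbb E\big\langle\Delta(x,x)-\Delta(x,y)\big\rangle_t\,dt, \tag{4}$$

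where $x,y$ are independent samples from the interpolating Gibbs measure.

*Concentration.* If all variances are at most $CN$, a log-partition function or a maximum differs from its mean by more than $t$ with probability at most $2e^{-ct^2/N}$. On a set of size $e^{CN}$ we also have $\mathbb E\max|X|\le C'N$. The maximum is then within $CN/\beta$ of $\beta^{-1}\log\sum e^{\beta X}$, so limits of free energies pass to ground states.

*Vector spins.* Call $\Lambda:\mathbb R^{D\times D}\to\mathbb R$ *admissible* if it is convex, has an everywhere absolutely convergent power series with $\Lambda(0)=0$, and $N\Lambda(R(x,y))$ is the covariance of a centered Gaussian process $X_\Lambda$. For a positive weight $P$ on $\{\pm1\}^D$, define the compensated free energy

$$G(\Lambda,P)=\lim_{N\to\infty}\frac1N\,\mathbb E\log\sum_x\Big(\prod_{i=1}^NP(x_{i\cdot})\Big)\exp\Big(X_\Lambda(x)-\frac N2\Lambda(R(x,x))\Big). \tag{5}$$

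A *path* is a bounded, right-continuous, nondecreasing map from $[0,1)$ to the positive semidefinite matrices. Let $\Lambda^*(A)=\sup_{R\succeq0}\{A\cdot R-\Lambda(R)\}$, where the dot is the entrywise inner product.

**Theorem (Chen and Mourrat [10]).** *For admissible $\Lambda$, the limit (5) exists and*

$$G(\Lambda,P)=\min_{A\text{ a path}}\Big\{\Psi_P(A)+\frac12\int_0^1\Lambda^*(A(u))\,du\Big\}. \tag{6}$$

*The minimum is attained at a path satisfying $A=\nabla\Lambda(q)$ almost everywhere, for some path $q$.*

This combines their Theorem 1.1, Eq. (1.14) and Theorem 1.2, at $t=1/2$ and without enrichment. In their notation $\Psi_P(A)=-\psi(A/2)$. It is the free energy of one site in a Poisson–Dirichlet cascade field with covariance $A$, and it does not depend on $\Lambda$. Normalizing $P$ shifts both sides of (6) by the same constant. The only property of $\Psi$ we need is their Eq. (1.6), which says that for $n$ equal diagonal blocks

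$$\Psi_{P^{\otimes n}}(A\oplus\dots\oplus A)=n\Psi_P(A). \tag{7}$$

### B. The lift as a vector spin glass

For an $M\times M$ matrix $R$, define

$$\xi[R]=\sum_{b,b'}\xi(R_{bb'}),\qquad(\mathcal ER)_{bb'}=\sum_\pi\nu(\pi)R_{\pi(b)\pi(b')},\qquad\Lambda(R)=\xi[\mathcal ER].$$

Since $\xi$ is convex and nonnegative and $\mathcal E$ preserves the trace, Jensen's inequality gives

$$M\xi(\operatorname{tr}R/M)\le\Lambda(R)\le\xi[R]. \tag{8}$$

Both inequalities are equalities at multiples of the identity.

Let $X^w=\sum_aJ_aT_a^w$. For the asymmetric lift, put $\bar T_a=r^{-1}\sum_jT_a^{w_j}$ and $\tau_a=T_a^{w_1}-\bar T_a$. These are multilinear polynomials in the spins, and $\partial_i$ denotes the derivative in $x_{i1}$.

**Lemma 4.** *The function $\Lambda$ is admissible. With probability at least $1-e^{-N}$ over the wirings, the following estimates hold uniformly in $x,y$, with $R=R(x,y)$ and covariances taken over $J$. For distinct $w,w'$ among $w_1,\dots,w_r$,*

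$$\begin{aligned}
\operatorname{Cov}(X^w(x),X^w(y))&=N\Lambda(R)+O(\sqrt N),\\
\operatorname{Cov}(X^w(x),X^{w'}(y))&=N\xi[KRK^{\mathsf T}]+O(\sqrt N),\\
\operatorname{Cov}(X^w(x),X^{\rm id}(y))&=N\xi[KR]+O(\sqrt N).
\end{aligned}\tag{9}$$

*Moreover, with $K_{\min}$ the smallest entry of $K$,*

$$\sum_i\sum_{a\ni i}v_a(\partial_i\tau_a(x))^2\ge K_{\min}\,\xi(1)\,\mathrm{dis}(x)-O(\sqrt N). \tag{10}$$

The proof is in Appendix A. From now on we fix wirings satisfying the lemma, and $\mathbb E$ averages over Gaussian variables only. All errors are uniform over such wirings. The unrewired process $X^{\rm id}$ has covariance $N\xi[R]+O(1)$.

In the rest of this section we set $\beta=1$, which amounts to rescaling $\xi$ and $h$, and write $\Phi=\Phi(1)$. Let $Z$ be the base partition function and $Z^w(S)=\sum_{x\in S}e^{-H^w(x)}$. We omit $S$ when the sum is unrestricted.

### C. Lower bound

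We look for an overlap that $M$ replicas can share at no cost in free energy, a notion due to Subag [15].

Divide $[-1,1]$ into finitely many intervals of length at most $\varepsilon$. Let $S_j$ be the set of $x$ whose inter-layer overlaps all lie in the $j$th interval. By Ramsey's theorem there is an $L$, independent of $N$, such that any $L$ base configurations include $M$ that form an element of some $S_j$. Applying this to $L$ independent Gibbs samples and taking a union bound gives

$$Z^M\le\binom LM\sum_jZ^{\rm id}(S_j).$$

By concentration, some nonempty $S_j$ satisfies $\mathbb E\log Z^{\rm id}(S_j)\ge MN\Phi-o(N)$.

For $x\in S_j$, the matrix $R(x,x)$ is entrywise within $\varepsilon$ of one with unit diagonal and constant off-diagonal entries. Such a matrix is fixed by $\mathcal E$. Hence $\Delta=\operatorname{Cov}X^w-\operatorname{Cov}X^{\rm id}$ satisfies $\Delta(x,x)\ge-C\varepsilon N-O(\sqrt N)$ on $S_j$. By (8), $\Delta(x,y)\le O(\sqrt N)$ for all $x,y$. Using (4) on $S_j$ and letting $\varepsilon\to0$ yields

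$$\liminf_{N\to\infty}\frac1N\,\mathbb E\log Z^w\ge M\Phi. \tag{11}$$

### D. Linearizing the self-overlap

The upper bound must hold for every pattern of inter-layer overlaps. We first reduce it to the compensated form (5), as is done for convex models in [10, Sec. 8].

Let $\mathcal C$ be the compact set of positive semidefinite $M\times M$ matrices with unit diagonal. For $R\in\mathcal C$, define a tangent plane of $\Lambda$ and a single-site weight:

$$L_R(R')=\Lambda(R)+\nabla\Lambda(R)\cdot(R'-R),\qquad P_R(z)=\exp\Big(h\sum_\alpha z_\alpha+\frac12L_R(zz^{\mathsf T})\Big).$$

Because $L_R$ is affine, the summand in (5) with $P=P_R$ is

$$\exp\Big(X_\Lambda(x)+h\sum_{i,\alpha}x_{i\alpha}-\frac N2(\Lambda-L_R)(R(x,x))\Big). \tag{12}$$

Take a finite $\varepsilon$-net of $\mathcal C$. For each $x$, some $R$ in the net satisfies $(\Lambda-L_R)(R(x,x))\le C\varepsilon^2$. The uncompensated partition function of $X_\Lambda$ is therefore at most $e^{C\varepsilon^2N}$ times the sum, over the net, of the compensated ones.

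By (4) and (9), replacing $X_\Lambda$ with $X^w$ changes the expected logarithm by $O(\sqrt N)$. Concentration and the limit $\varepsilon\to0$ give

$$\limsup_{N\to\infty}\frac1N\,\mathbb E\log Z^w\le\sup_{R\in\mathcal C}G(\Lambda,P_R). \tag{13}$$

### E. Unwinding the permutations

Let $n=M!$. Consider scalar spins $s_{ig}$, with $1\le i\le N$ and species $g\in S_M$. Write $r_g=N^{-1}\sum_is_{ig}s'_{ig}$ for the overlap in species $g$, and $\bar r$ for the mean of the $r_g$. Let $W$ be the centered Gaussian process with

$$\mathbb E\,W(s)W(s')=N\sum_{f\in S_M}\xi\Big(\sum_\pi\nu(\pi)\,r_{\pi f}\Big). \tag{14}$$

This is a covariance because each argument of $\xi$ is a weighted inner product. By Jensen's inequality it is at least $nN\xi(\bar r)$, with equality when $s=s'$. Put $Z_W=\sum_s\exp(W(s)+h\sum s_{ig})$. Comparing with the base model on $nN$ spins through (4) gives

$$\mathbb E\log Z_W\le nN\Phi+o(N). \tag{15}$$

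Now expand $Z_W^M$ as a sum over replicas $s^1,\dots,s^M$. Relabel the replicas differently in each species, by the bijection

$$s^\ell_{ig}=x^g_{i,g(\ell)}.$$

Each site now carries a vector of $nM$ spins. Let $R^g$ be the diagonal block of the overlap matrix belonging to species $g$. The overlap of replicas $\ell$ and $\ell'$ in species $\pi f$ is the $(\pi(f(\ell)),\pi(f(\ell')))$ entry of $R^{\pi f}$. Substituting $b=f(\ell)$ and $b'=f(\ell')$, we find that $\sum_\ell W(s^\ell)$ has covariance $N\Xi$, where

$$\Xi\big((R^g)_g\big)=\sum_f\sum_{b,b'}\xi\Big(\sum_\pi\nu(\pi)\,R^{\pi f}_{\pi(b)\pi(b')}\Big). \tag{16}$$

The function $\Xi$ is admissible and has two further properties:

1. It is invariant under $(R^g)_g\mapsto(R^{gg_0})_g$ for each $g_0\in S_M$. These maps act transitively on the species and do not permute the layers.
2. It satisfies $\Xi(R,\dots,R)=n\Lambda(R)$.

So the lift is what remains of the uncoupled replicas when all species have the same overlap matrix. The next lemma shows that, after compensation, unequal overlaps cannot lower the free energy.

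**Lemma 5.** *For every positive weight $P$ on $\{\pm1\}^M$, we have $G(\Xi,P^{\otimes n})\ge n\,G(\Lambda,P)$.*

The proof is in Appendix B. No symmetry of $P$ is required, so the lemma applies to every $P_R$.

By properties 1 and 2, the gradient of $\Xi$ in each block at $(R,\dots,R)$ is $\nabla\Lambda(R)$. Convexity then gives

$$\Xi\big((R^g)_g\big)\ge\sum_gL_R(R^g).$$

As in (12), the summand defining $G(\Xi,P_R^{\otimes n})$ is a term of $Z_W^M$ multiplied by $\exp(-\frac N2[\Xi-\sum_gL_R(R^g)])$, evaluated at the self-overlap. This factor is at most one. Lemma 5 and (15) now give, for every $R\in\mathcal C$,

$$n\,G(\Lambda,P_R)\le G(\Xi,P_R^{\otimes n})\le\limsup_{N\to\infty}\frac MN\,\mathbb E\log Z_W\le nM\Phi .$$

Together with (11) and (13), this shows that $\mathbb E\log Z^w=MN\Phi+o(N)$. Concentration gives convergence in probability, and $\beta\to\infty$ gives the ground-state energy. Theorem 1 follows. ∎

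### F. Other coupling laws

For a fixed wiring, $H^w$ is affine in $J$ with coefficients bounded by $M$. Replace the couplings by independent ones with the same means and variances. Lindeberg's argument [16] changes $\mathbb E\log Z^w$ by at most $C\beta^3(\sum_a\mathbb E|J_a|^3+\sqrt N)$, and the Efron–Stein inequality bounds the variance by $O(N)$.

Theorem 1 therefore holds for $J_a=\pm\sqrt{v_a}$, which includes the binary SK benchmark of [3]. For a diluted model, let $J_a=\pm d^{-1/2}$ with total probability $dv_a$, and $J_a=0$ otherwise. Taking $\beta=d^{1/6}$ shows that, as $N\to\infty$, the ground-state energies per spin of the lift and the base both lie within $O(d^{-1/6})$ of $e_0$.

## V. Synchronization of near-ground states

Write $u_0=-e_0>0$.

### A. Symmetric lift

Let $h=0$, and let $S_\eta$ be the set of $x$ with $|R_{\alpha\alpha'}(x,x)|\le\eta$ for all $\alpha\ne\alpha'$. We use the following form of Chatterjee's multiple-valley property [17], proved in Appendix C.

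**Lemma 6.** *For $h=0$ and all $\beta,\eta>0$,*

$$\frac1N\,\mathbb E\log\sum_{x\in S_\eta}e^{\beta X^{\rm id}(x)}\to M\Phi(\beta).$$

*Proof of Theorem 2.* Fix $\beta,\delta>0$. In Steps 1 and 2, $o(1)$ denotes a quantity that vanishes as $N\to\infty$ and then $\eta\to0$.

*Step 1: a Gibbs measure with diagonal overlaps.* Let $X^0$ be an independent copy of $X^{\rm id}$. Let $X^1$ be an independent centered Gaussian process with covariance $NM\xi(\operatorname{tr}R/M)$. Up to $O(1)$, this is the covariance of the base model on $MN$ spins. For $0\le s\le1$, set

$$X_s=X^w+\sqrt{\delta(1-s)}\,X^0+\sqrt{\delta s}\,X^1,\qquad F(s)=\frac1N\,\mathbb E\log\sum_{x\in S_\eta}e^{\beta X_s(x)} .$$

The three functions in (8) agree up to $O(\eta)$ on self-overlaps from $S_\eta$. We use (4) to compare $X_0$ with $\sqrt{1+\delta}\,X^{\rm id}$, and $X_1$ with $\sqrt{1+\delta}\,X^1$. With Lemma 6, this gives

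$$F(0)\ge M\Phi(\beta\sqrt{1+\delta})-o(1),\qquad F(1)\le M\Phi(\beta\sqrt{1+\delta})+o(1). \tag{17}$$

Gaussian integration by parts gives, uniformly in $s$,

$$F'(s)=\frac{\beta^2\delta}2\,\mathbb E\big\langle\xi[R]-M\xi(\operatorname{tr}R/M)\big\rangle_s+o(1), \tag{18}$$

where $R=R(x,y)$ for two independent samples. The integrand is nonnegative, so by (17) its mean is $o(1)$ for some $s$. Fix that $s$.

Since $\xi$ is strictly convex and vanishes only at zero, the integrand vanishes only at multiples of the identity. By compactness,

$$\mathbb E\big\langle|R-tI|\big\rangle_s=o(1),\qquad t=\operatorname{tr}R/M .$$

*Step 2: the two energies.* Integration by parts, (9) and Step 1 give

$$\begin{aligned}
\frac1N\mathbb E\langle X^w\rangle_s&=\beta M\,\mathbb E\langle\xi(1)-\xi(t)\rangle_s+o(1),\\
\frac1N\mathbb E\langle X^{\rm id}\rangle_s&=\beta\,\mathbb E\langle\xi[K]-\xi[tK]\rangle_s+o(1).
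\end{aligned}$$

Because $0\le K_{b\alpha}\le1$ and $p\ge2$,

$$\xi[K]-\xi[tK]=\sum_p\gamma_p(1-t^p)\sum_{b,\alpha}K_{b\alpha}^p\le\kappa M(\xi(1)-\xi(t)).$$

Hence $\mathbb E\langle X^{\rm id}\rangle_s\le\kappa\,\mathbb E\langle X^w\rangle_s+o(1)N$.

By (17) and (18), $F(s)\ge M\beta u_0-o(1)$. The Gibbs entropy is at most $MN\log2$, and $\mathbb E\max|X_s-X^w|\le C\sqrt\delta N$. It follows that

$$\mathbb E\langle X^w\rangle_s\ge MN\Big(u_0-\frac{\log2}\beta-C\sqrt\delta-o(1)\Big).$$

*Step 3: a single configuration.* Fix $\lambda\in(0,1)$ and let $x$ maximize $X^w-\lambda X^{\rm id}$ over $S_\varepsilon$. For $\eta\le\varepsilon$, this maximum is at least the Gibbs average above. Send $N\to\infty$, then $\eta\to0$, and finally $\delta\to0$ and $\beta\to\infty$. By concentration, with probability tending to one,

$$X^w(x)-\lambda X^{\rm id}(x)\ge(1-\lambda\kappa)u_0MN-o(N). \tag{19}$$

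Theorem 1 gives $X^w(x)\le u_0MN+o(N)$. So (19) forces $X^{\rm id}(x)\le\kappa u_0MN+o(N)$, which is the claim about $e(x)$.

The symmetry $J\mapsto-J$ gives $X^{\rm id}(x)\ge-u_0MN-o(N)$. So (19) also forces $X^w(x)\ge(1-2\lambda)u_0MN-o(N)$. Choosing $2\lambda u_0<\varepsilon$ completes the proof. ∎

### B. Asymmetric lift

Up to negligible errors in covariance, a symmetric lift is an asymmetric lift plus independent noise. At a desynchronized configuration this noise produces local fields that can be used to gain extensive energy. Theorem 1 leaves no room for such a gain near the ground state.

We need a standard consequence of Markov's inequality for polynomials. Let $U$ be a multilinear polynomial of degree at most $\deg\xi$, and let $\|U\|$ be the maximum of $|U|$ over spin configurations. For every configuration $x$ and every $t\in[0,1]$,

$$\sum_i|\partial_iU(x)|\le C\|U\|, \tag{20}$$

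$$\max U\ge U(x)+2t\sum_i\big(-x_{i1}\partial_iU(x)\big)_+-Ct^2\|U\|. \tag{21}$$

To see this, multiply $x_{i1}$ by $1-2t$ for all $i$ in a chosen set. The point stays in the solid cube, on which a multilinear function takes its extreme values at vertices. The resulting polynomial in $t$ has bounded degree and is bounded by $\|U\|$ on $[0,1]$. Its first two derivatives are therefore bounded by $C\|U\|$. Choosing the set according to the sign of $x_{i1}\partial_iU(x)$ gives both inequalities.

*Proof of Theorem 3.* The first claim follows from Theorem 1 and

$$\frac1r\sum_j\min H^{w_j}\le\min\bar H\le M\min H .$$

Now assume $K_{\min}>0$.

*Step 1: restoring the noise.* Let $J'$ be an independent copy of $J$, and put

$$\bar U=-\bar H,\qquad Y=\sum_aJ'_a\tau_a,\qquad V=\bar U+Y .$$

The processes $V$ and $-H^{w_1}$ have the same mean. Their covariances differ by $\sum_av_a\bar T_a(x)\tau_a(y)$ and the same term with $x$ and $y$ exchanged. By (9), for every $j$,

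$$\sum_av_a\bar T_a(x)T_a^{w_j}(y)=\frac Nr\Lambda(R)+N\Big(1-\frac1r\Big)\xi[KRK^{\mathsf T}]+O(\sqrt N).$$

The main term does not depend on $j$, so the covariances differ by $O(\sqrt N)$. Equation (4) and Theorem 1 give

$$\mathbb E\max V=u_0MN+o(N). \tag{22}$$

*Step 2: the gain away from synchrony.* Fix $\delta\in(0,1)$, and let $x^*$ maximize $\bar U$ subject to $\mathrm{dis}(x)\ge\delta N$. This configuration is independent of $J'$.

Given $J$, each $\partial_iY(x^*)$ is a centered Gaussian of variance at most $4\xi'(1)$. By (10), these variances sum to at least $K_{\min}\xi(1)\delta N/2$ for large $N$. Thus there are deterministic constants $c_0,c_1>0$ such that at least $c_1N$ of the variances are at least $c_0^2$.

By (20), $\mathbb E\sum_i|\partial_i\bar U(x^*)|\le CN$. For a large constant $B$, the expected number of sites with $|\partial_i\bar U(x^*)|>B$ is therefore at most $c_1N/2$. Letting $\zeta$ be a standard Gaussian, we obtain

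$$\mathbb E\sum_i\big(-x^*_{i1}\partial_iV(x^*)\big)_+\ge\frac{c_1N}2\,\mathbb E(c_0\zeta-B)_+=:c_2N,\qquad c_2>0 .$$

Apply (21) to $V$ at $x^*$. Since $\mathbb EY(x^*)=0$ and $\mathbb E\|V\|\le CN$,

$$\mathbb E\max V\ge\mathbb E\bar U(x^*)+(2c_2t-Ct^2)N .$$

Choose $t$ small, and use (22) and concentration. For some $c(\delta)>0$, with probability tending to one,

$$\min_{\mathrm{dis}(x)\ge\delta N}\bar H(x)\ge MN\big(e_0+c(\delta)\big). \tag{23}$$

*Step 3: reading off the layers.* If $x$ and $y$ differ on at most $\delta N$ sites, then $\bar H(x)-\bar H(y)$ has mean and variance $O(\delta N)$. A union bound over at most $4^{MN}$ pairs shows that, with probability tending to one, all these differences are at most $C\sqrt\delta N$ in absolute value.

Let $\eta<c(\delta)$ and suppose $\bar H(x)\le MN(e_0+\eta)$. By (23), $\mathrm{dis}(x)<\delta N$. For any $\alpha$, take $y$ to be $M$ copies of $x_\alpha$. Then

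$$MH(x_\alpha)=\bar H(y)\le MN(e_0+\eta)+C\sqrt\delta N .$$

Choosing $\delta$ and then $\eta$ small enough proves the theorem. ∎

## VI. Conclusion

For mean-field spin glasses with finitely many even interaction orders, random rewiring of a fixed number of layers leaves the limiting ground-state energy per spin unchanged. Whether the near-ground states are preserved depends on how the edges are wired. With one wiring per interaction and no field, nearly orthogonal layers tie with synchronized ones. With two or more independent wirings and a positive kernel, desynchronization costs extensive energy. This is a static counterpart of the remark in [3] that the contraction of layer fluctuations relies on asymmetric permutations.

The results concern the lifted Hamiltonians and give no bound on running time. The asymmetric dynamics of [3] uses only incoming fields, so it is not a descent on $\bar H$. Our proofs also do not cover odd interactions, $M$ growing with $N$, or exact equality on graphs of fixed degree. The cubic graphs used for the complexity calculation in [3] are a natural next case.

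## Appendix A: Averaging over the wiring

We prove Lemma 4. The variances satisfy

$$\sum_av_a=N\xi(1)+O(1),\qquad\sum_{a\ni i}v_a\le\xi'(1),\qquad\sum_av_a^2\le C .$$

For fixed $x,y$, each left side in (9) and (10) has the form $\sum_av_a\chi_a$. Here the $\chi_a$ are uniformly bounded and independent, because $\chi_a$ depends only on the permutations at factor $a$. Hoeffding's inequality bounds the probability of a deviation $t$ by $2e^{-ct^2}$. Taking $t=C\sqrt N$ with $C$ large allows a union bound over all $x,y$. It remains to compute the means.

For any $z_1,\dots,z_N\in[-1,1]$, tuples with repeated indices contribute $O(1)$, so

$$\sum_av_a\prod_{i\in a}z_i=N\xi\Big(\frac1N\sum_iz_i\Big)+O(1). \tag{A1}$$

Independence of the permutations gives

$$\mathbb E_w\,T_a^w(x)T_a^w(y)=\sum_{b,b'}\prod_{i\in a}\Big(\sum_\pi\nu(\pi)\,x_{i\pi(b)}y_{i\pi(b')}\Big).$$

The bracket averages over $i$ to $(\mathcal ER)_{bb'}$, so (A1) gives the first line of (9). For two independent wirings the corresponding average is $(KRK^{\mathsf T})_{bb'}$. For a wiring paired with the identity it is $(KR)_{bb'}$.

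If we instead sum over all ordered $p$-tuples with weight $\gamma_pN^{1-p}$, using an independent permutation in each position, the first mean is exactly $N\Lambda(R)$, also for real spins. This function is thus an average of covariances, and so is a covariance. Since $\Lambda$ is a convex polynomial vanishing at zero, it is admissible.

For (10), suppose $a$ contains a site $i'$ at which the layers disagree, and choose another site $i\in a$. The derivative

$$\partial_iT_a^w(x)=\prod_{k\in a\setminus i}x_{k,\pi_{a,k}\pi_{a,i}^{-1}(1)}$$

is a sign. Conditionally on all permutations except $\pi_{a,i'}$, it takes each value with probability at least $K_{\min}$. As $K_{\min}\le1/2$, its variance is at least $4K_{\min}(1-K_{\min})\ge2K_{\min}$.

The mean of $(\partial_i\tau_a)^2$ is $1-1/r$ times this variance, hence at least $K_{\min}$. For each $p$, at least a fraction $\mathrm{dis}(x)/N$ of the $p$-sets contain a disagreeing site. Summing with weights $v_a$ gives (10). ∎

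## Appendix B: The optimal path is the same in every species

We prove Lemma 5. The principle that a compensated convex model keeps its symmetry appears in [11, 12], and an envelope argument for uniqueness of the optimal path appears in [18]. We give a direct proof for the block symmetry needed here.

*Perturbation.* Let $\mathcal V$ be the set of sums of two standard basis vectors of $\mathbb R^M$, not necessarily distinct. A symmetric matrix $R$ is determined by the numbers $z^{\mathsf T}Rz$ with $z\in\mathcal V$. For $\delta>0$, put

$$\varphi(R)=\sum_{z\in\mathcal V}\sum_{k\ge1}\frac{(z^{\mathsf T}Rz)^{2k}}{(2k)!},\qquad\Lambda_\delta=\Lambda+\delta\varphi,\qquad\Xi_\delta=\Xi+\delta\sum_g\varphi(R^g).$$

Each term of $\varphi$ is convex and is the covariance function of a pure $2k$-spin model in the variables $z\cdot x_{i\cdot}$. Thus $\Lambda_\delta$ and $\Xi_\delta$ are admissible, and they retain properties 1 and 2 of Section IV E.

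Let $A=\nabla\Xi_\delta(q)$ attain the minimum in (6) for $(\Xi_\delta,P^{\otimes n})$. We claim that the diagonal blocks $q^g$ of $q$ coincide almost everywhere.

*Varying one coefficient.* Fix $g$, $z$ and $k$. Set $\ell(R)=z^{\mathsf T}R^gz$ and $\omega=\delta/(2k)!$, and write $\Xi_\delta=\Xi^\circ+\omega\ell^{2k}$. The remainder $\Xi^\circ$ is admissible. For $s>0$, define

$$\Gamma(s)=G(\Xi^\circ+s^2\omega\ell^{2k},P^{\otimes n}).$$

By property 1, the function $\Gamma$ does not depend on $g$.

In (5), the parameter $s$ enters each exponent through a term linear in $s$ and the term $-\frac N2s^2\omega\,\ell(R(x,x))^{2k}$. Adding $CNs^2$ makes every exponent convex in $s$. Hence $\Gamma(s)+Cs^2$ is convex.

*An upper tangent.* At almost every $u$, with $y=\ell(q)\ge0$, we have $A=\nabla\Xi^\circ(q)+2k\omega y^{2k-1}\nabla\ell$. For every $R$,

$$\begin{aligned}
A\cdot R-\Xi^\circ(R)-s^2\omega\ell(R)^{2k}
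&=\big[\nabla\Xi^\circ(q)\cdot R-\Xi^\circ(R)\big]+\omega\big[2ky^{2k-1}\ell(R)-s^2\ell(R)^{2k}\big]\\
&\le\big[\nabla\Xi^\circ(q)\cdot q-\Xi^\circ(q)\big]+(2k-1)\,\omega\,y^{2k}s^{-2/(2k-1)} .
\end{aligned}$$

The first bracket is bounded by convexity, and the second by maximizing over the real number $\ell(R)$. Equality holds at $s=1$ and $R=q$. Using the same path $A$ as a trial path in (6) gives

$$\Gamma(s)\le\Gamma(1)+\frac{(2k-1)\omega}2\big(s^{-2/(2k-1)}-1\big)\int_0^1\big(z^{\mathsf T}q^g(u)z\big)^{2k}du,$$

with equality at $s=1$. A convex function touched from above by a differentiable function at an interior point has the same derivative there. Applying this after adding $Cs^2$ to both sides, we obtain

$$\Gamma'(1)=-\omega\int_0^1\big(z^{\mathsf T}q^g(u)z\big)^{2k}du .$$

The integral is therefore independent of $g$, for every $k\ge1$ and every $z\in\mathcal V$.

The functions $u\mapsto z^{\mathsf T}q^g(u)z$ are bounded and nonnegative, so equality of their even moments gives equality of their distributions. They are also nondecreasing, so they agree almost everywhere. This proves the claim. Denote the common block by $\bar q$.

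*Reduction.* Since $\Xi_\delta$ depends only on diagonal blocks, $A$ is block diagonal. By properties 1 and 2, each block equals $\bar A=\nabla\Lambda_\delta(\bar q)$, which is a path because $A$ is. Moreover,

$$\Xi_\delta^*(A)=A\cdot q-\Xi_\delta(q)=n\big(\bar A\cdot\bar q-\Lambda_\delta(\bar q)\big)=n\Lambda_\delta^*(\bar A).$$

Equations (7) and (6) now give

$$G(\Xi_\delta,P^{\otimes n})=n\Big(\Psi_P(\bar A)+\frac12\int_0^1\Lambda_\delta^*(\bar A)\,du\Big)\ge n\,G(\Lambda_\delta,P).$$

By (4), the perturbation changes both sides by $O(\delta)$. Letting $\delta\to0$ proves the lemma. ∎

## Appendix C: Orthogonal layers cost no free energy

We prove Lemma 6. The result follows from disorder chaos [17], for which we include a short proof by Hermite expansion in the spirit of [19].

Write $J_a=\sqrt{v_a}\,\zeta_a$, and let $m_{ij}(\zeta)=\langle s_is_j\rangle$ in the base model with $h=0$. If $\zeta'$ is a copy of $\zeta$ with correlation $\rho\in[0,1)$, then

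$$\mathbb E\,m_{ij}(\zeta)m_{ij}(\zeta')=\sum_{k\ge0}\rho^kW_k,\qquad W_k=\frac1{k!}\sum_{a_1,\dots,a_k}\Big(\mathbb E\frac{\partial^km_{ij}}{\partial\zeta_{a_1}\cdots\partial\zeta_{a_k}}\Big)^2,$$

and $\sum_kW_k\le1$. Each derivative is bounded by $C_k\prod_l\sqrt{v_{a_l}}$.

Let $i\ne j$. Flipping one spin together with all its incident couplings preserves the model. Hence $W_0=0$. For $k\ge1$, a term vanishes unless $i$ and $j$ each occur an odd number of times among the $a_l$, and every other site occurs an even number of times.

Put $\Sigma=\sum_l|a_l|\ge2k$. A nonzero term involves at most $\Sigma/2-1$ sites besides $i$ and $j$, and its size is $O(N^{k-\Sigma})$. Thus $W_k=O(1/N)$ for each fixed $k$.

For samples $s,s'$ from the two Gibbs measures,

$$\mathbb E\big\langle(s\cdot s'/N)^2\big\rangle=\frac1{N^2}\sum_{i,j}\mathbb E\,m_{ij}(\zeta)m_{ij}(\zeta').$$

The upper limit of this quantity is at most $\rho^k$ for every $k$, so it tends to zero.

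Now give layer $\alpha$ the couplings $\sqrt\rho\,J+\sqrt{1-\rho}\,J^{(\alpha)}$, where the $J^{(\alpha)}$ are independent copies of $J$. Any two layers have correlation $\rho$. With probability tending to one, the product of their Gibbs measures therefore gives $S_\eta$ mass at least $1/2$. By concentration, the expected log-partition function restricted to $S_\eta$ is $MN\Phi(\beta)+o(N)$.

Restoring the couplings $J$ in every layer changes the covariances by at most $C(1-\rho)N$. By (4), it changes the expected log-partition function by at most $C\beta^2(1-\rho)N$. Letting $N\to\infty$ and then $\rho\to1$ proves the lemma. ∎
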